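# Counting the Terms of an Upper Hessenberg Characteristic Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton showed that the maximal characteristic height of the upper Hessenberg Bohemians of order $n\ge2$, with population $\{-1,0,+1\}$ and subdiagonal $\pm1$, lies strictly between $F_{2n+1}/(n+1)$ and $F_{2n+1}$. We give a counting proof that needs no determinant recurrence. The terms of the characteristic polynomial correspond to the ways of choosing non-neighbouring items from a list of length $2n-1$, so there are $F_{2n+1}$ of them. We also give short proofs of the same authors' counts of normal matrices (zero diagonal, subdiagonal $1$, entries of modulus $0$ or $1$) and of Toeplitz matrices of maximal characteristic height (population $\{-1,0,+1\}$, subdiagonal $1$). Finally, we prove their conjectured asymptotic formula for the maximal height and identify its constant.

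**Key words.** upper Hessenberg, Toeplitz, Bohemians, characteristic height, Fibonacci numbers, normal matrices

**AMS subject classifications.** 15B05, 15B36, 11C20

## 1. Introduction

A family of matrices is **Bohemian** when all entries are drawn from one finite set, its *population*. Although the entries are bounded, the coefficients of the characteristic polynomials can be large. How large is one of the basic questions about such a family [6, §3].

Chan et al. [5] studied this question for upper Hessenberg matrices with population $\{-1,0,+1\}$ and subdiagonal $\pm1$. Their main result [5, Theorem 4.20] is that the largest possible absolute value $\tau_n$ of a coefficient satisfies

$$
\frac{F_{2n+1}}{n+1}<\tau_n<F_{2n+1}\qquad(n\ge2), \tag{1.1}
$$

where $F_0=0$, $F_1=1$, $F_2=1,\dots$ are the Fibonacci numbers. Their proof starts from a recurrence for the determinant and derives one for its coefficients, which identifies an extremal matrix. They then find a three-term recurrence for the extremal polynomials, solve it at $z=1$, and recognize the solution as $F_{2n+1}$.

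We replace these steps by one observation: $F_{2n+1}$ is the *number of terms* in the characteristic polynomial of the general upper Hessenberg matrix. Each term has a coefficient of modulus at most $1$, and these coefficients can all be made equal to $1$ at once. The closest earlier method is that of Benjamin and Shattuck [1], who evaluate particular Hessenberg determinants by counting; see Section 5.

Lemma 3.1 and Theorem 3.2 make up the whole proof of (1.1). The remaining sections treat two other theorems and the conjecture of [5].

## 2. Notation

We consider complex matrices

$$
\mathbf H=\begin{bmatrix}
h_{1,1}&h_{1,2}&\cdots&h_{1,n}\\
s_1&h_{2,2}&\cdots&h_{2,n}\\
&\ddots&\ddots&\vdots\\
0&&s_{n-1}&h_{n,n}
\end{bmatrix},
\qquad
\det(z\mathbf I-\mathbf H)=\sum_{k=0}^n q_kz^k. \tag{2.1}
$$

The *characteristic height* of $\mathbf H$ is $\max_k|q_k|$. For $a\le b$ put

$$
c_{a,b}=-h_{a,b}\,s_a s_{a+1}\cdots s_{b-1},
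$$

so that $c_{a,a}=-h_{a,a}$.

**Definition 2.1.** The *staircase* is the list of $2n-1$ symbols

$$
z_1,\ s_1,\ z_2,\ s_2,\ \dots,\ s_{n-1},\ z_n,
$$

where $z_i$ stands for the $z$ in position $(i,i)$ of $z\mathbf I-\mathbf H$. A subset $X$ of the list is *sparse* if it contains no two neighbours. We write $k(X)$ for the number of symbols $z_i$ in $X$, and $p_{n,k}$ for the number of sparse sets with $k(X)=k$.

**Definition 2.2.** Given a sparse set $X$, cut $1,2,\dots,n$ between $i$ and $i+1$ whenever $s_i\notin X$. The resulting intervals are the *blocks* of $X$. If $z_i\in X$, then $\{i\}$ is a block, and we call it *marked*.

## 3. Upper Hessenberg Matrices

The characteristic polynomial has one term for each sparse set.

**Lemma 3.1.**

$$
\det(z\mathbf I-\mathbf H)=\sum_{X\text{ sparse}}z^{k(X)}\prod_{\substack{[a,b]\text{ an unmarked}\\ \text{block of }X}}c_{a,b}. \tag{3.1}
$$

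*Proof.* In the permutation expansion of the determinant we need only those $\sigma$ with $\sigma(i)\ge i-1$ for all $i$. Follow a cycle of $\sigma$ from its largest element $b$. After visiting $b,b-1,\dots,i$, it must either close or continue to $i-1$. So every cycle has the form $b\to b-1\to\cdots\to a\to b$. Choosing $\sigma$ therefore means cutting $1,\dots,n$ into intervals, that is, choosing an arbitrary subset of $s_1,\dots,s_{n-1}$ to use.

A cycle with $a<b$ contributes, with its sign,

$$
(-1)^{b-a}(-s_a)\cdots(-s_{b-1})(-h_{a,b})=c_{a,b}.
$$

A fixed point $i$ contributes $z+c_{i,i}$, and $i$ is fixed exactly when no neighbour of $z_i$ has been chosen. Multiplying out these binomials gives (3.1). ∎

**Theorem 3.2.** *Let $n\ge2$. Consider any family of matrices (2.1) with entries of modulus at most $1$ that contains a matrix with every $c_{a,b}=1$. Its maximal characteristic height is attained by that matrix and equals $\tau_n=\max_k p_{n,k}$, and*

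$$
\frac{F_{2n+1}}{n+1}<\tau_n<F_{2n+1}.
$$

*In particular, this holds for the population $\{-1,0,+1\}$ with any prescribed subdiagonal of signs: take $h_{a,b}=-s_a\cdots s_{b-1}$.*

*Proof.* By (3.1), $q_k$ is a sum of $p_{n,k}$ numbers of modulus at most $1$, and these all equal $1$ when every $c_{a,b}=1$. This proves the first assertion.

A list of length $\ell$ has $F_{\ell+2}$ sparse subsets. Indeed, the counts for $\ell=0,1$ are $1,2$, and a sparse subset either omits the last item, or takes it and omits its neighbour. Hence

$$
p_{n,0}+p_{n,1}+\cdots+p_{n,n}=F_{2n+1}.
$$

Two of these summands, $p_{n,0}=2^{n-1}$ and $p_{n,n}=1$, are positive and unequal. The largest summand therefore lies strictly between the mean and the sum. ∎

*Remark 3.3.* For $n=2$ the sparse sets are $\{z_1,z_2\}$, $\{z_1\}$, $\{z_2\}$, $\varnothing$ and $\{s_1\}$. In that order they give the $F_5=5$ terms of

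$$
z^2-h_{2,2}z-h_{1,1}z+h_{1,1}h_{2,2}-h_{1,2}s_1.
$$

The restriction $n\ge2$, left implicit in [5], is necessary because $\tau_1=1=F_3/2$.

*Remark 3.4.* The theorem also covers the population $\{0,\pm1,\pm i\}$ with fourth roots of unity on the subdiagonal, by taking $h_{a,b}=-(s_a\cdots s_{b-1})^{-1}$. The upper bound needs only that all entries have modulus at most $1$.

### 3.1. Normal matrices with zero diagonal

The classification of normal matrices [5, Theorem 3.12] has the longest proof in that paper. A cyclic vector reduces it to a look at the first two rows. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, and let $\mathbf S$ have ones on the subdiagonal and zeros elsewhere.

**Theorem 3.5.** *Let $n\ge3$, and let $\mathbf A$ be upper Hessenberg with zero diagonal, subdiagonal $1$, and $|a_{1,2}|\in\{0,1\}$. Then $\mathbf A$ is normal if and only if, for some $w$ with $|w|=1$,*

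$$
\mathbf A=\mathbf S+w\mathbf S^T\qquad\text{or}\qquad\mathbf A=\mathbf S+w\,\mathbf e_1\mathbf e_n^T.
$$

*Thus a population $\{0,w_1,\dots,w_m\}$, with distinct $w_j$ of modulus $1$, gives exactly $2m$ normal matrices of this shape.*

*Proof.* The first matrix satisfies $\mathbf A=w\mathbf A^*$ and the second is unitary, so both are normal.

Conversely, let $\mathbf A$ be normal. Comparing the diagonals of $\mathbf A\mathbf A^*$ and $\mathbf A^*\mathbf A$ shows that each row has the same Euclidean length as the corresponding column. The vectors $\mathbf e_1,\mathbf A\mathbf e_1,\dots,\mathbf A^{n-1}\mathbf e_1$ form a unit triangular matrix, hence a basis. So *a matrix that commutes with $\mathbf A$ and annihilates $\mathbf e_1$ is zero.*

Suppose that $w=a_{1,2}$ has modulus $1$. Column 1 is $\mathbf e_2$, so row 1 has length $1$ and equals $w\mathbf e_2^T$. Thus $\mathbf A-w\mathbf A^*$ annihilates $\mathbf e_1$, and so $\mathbf A=w\mathbf A^*$. Reading off the entries above the diagonal gives $\mathbf A=\mathbf S+w\mathbf S^T$.

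Suppose that $a_{1,2}=0$. Column 2 is $\mathbf e_3$, so row 2 has length $1$ and equals $\mathbf e_1^T$. Thus $\mathbf A^*\mathbf A\mathbf e_1=\mathbf A^*\mathbf e_2=\mathbf e_1$, and so $\mathbf A^*\mathbf A=\mathbf I$. The columns are then orthonormal. The first $n-1$ must be $\mathbf e_2,\dots,\mathbf e_n$, which leaves $w\mathbf e_1$, with $|w|=1$, for the last. ∎

*Remark 3.6.* For $n=2$, normality says exactly that $|a_{1,2}|=1$, which gives $m$ matrices. For $n=1$ there is only $[0]$.

## 4. Upper Hessenberg Toeplitz Matrices

Now let $s_i=1$ and $h_{a,b}=t_{b-a+1}$, with $t_1,\dots,t_n\in\{-1,0,+1\}$. An unmarked block of length $j$ contributes $-t_j$ to (3.1). Theorem 3.2 applies to this family, since it contains the matrix with every $t_j=-1$.

### 4.1. The matrices that attain the maximum

Let $\mu_n$ be the largest $k$ with $p_{n,k}=\tau_n$. For $n\ge2$ we have $\mu_n<n$. The matrices in the next theorem are exhibited in [5, Theorem 4.13]. The case of equality in our proof also shows that there are no others.

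**Theorem 4.1.** *Let $n\ge2$. A matrix in this Toeplitz family has characteristic height $\tau_n$ if and only if there is a sign $\varepsilon=\pm1$ such that $t_j=-\varepsilon^j$ for $1\le j\le n-\mu_n$. There are exactly $2\cdot3^{\mu_n}$ such matrices.*

*Proof.* In each term of $q_k$ the unmarked blocks have total length $n-k$. Under the stated condition every term of $q_{\mu_n}$ therefore equals $\varepsilon^{n-\mu_n}$, and $|q_{\mu_n}|=\tau_n$.

Conversely, suppose that $|q_k|=\tau_n$. Since $|q_k|\le p_{n,k}\le\tau_n$, we have $k\le\mu_n$, and the terms of $q_k$ are all $1$ or all $-1$. Among them are

$$
(-t_j)(-t_1)^{n-k-j},\qquad 1\le j\le n-k.
$$

The term with $j=1$ shows that $\varepsilon=-t_1$ is a sign. Comparing the other terms with it gives $-t_j=\varepsilon^j$.

Finally, there are two choices for $\varepsilon$ and three for each of the last $\mu_n$ entries $t_j$. ∎

### 4.2. The growth of the maximum

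The following theorem proves [5, Conjecture 4.22], where the constant was estimated experimentally as $0.7701532$. The proof is a standard local limit argument, of the kind developed by Bender [2].

**Theorem 4.2.** *As $n\to\infty$,*

$$
\tau_n\sim C\,\frac{F_{2n+1}}{\sqrt{n+1}},\qquad C=\frac{5^{3/4}}{\sqrt{6\pi}}\approx0.770153.
$$

*Proof.* Let $P_n(z)=\sum_kp_{n,k}z^k$, and let $R_n(z)$ be the corresponding polynomial for the staircase extended by one more symbol $s_n$. Put $P_0=R_0=1$. Deciding whether to take the last symbol gives $P_n=zP_{n-1}+R_{n-1}$ and $R_n=P_n+R_{n-1}$. Hence

$$
\begin{bmatrix}P_n\\R_n\end{bmatrix}=(\mathbf B\mathbf D)^n\begin{bmatrix}1\\1\end{bmatrix},
\qquad
\mathbf B=\begin{bmatrix}1&1\\1&2\end{bmatrix},\quad
\mathbf D=\begin{bmatrix}z&0\\0&1\end{bmatrix}.
$$

The eigenvalues of $\mathbf B\mathbf D$ are $\lambda_\pm(z)=1+z/2\pm\sqrt{1+z^2/4}$. At $z=1$ they are $\rho=(3+\sqrt5)/2$ and $1/\rho$. Near $z=1$ we can therefore write $P_n=\alpha_+\lambda_+^n+\alpha_-\lambda_-^n$, with $\alpha_\pm$ continuous and independent of $n$. Since $P_n(1)=F_{2n+1}\to\infty$, we have $\alpha_+(1)>0$ and $F_{2n+1}\sim\alpha_+(1)\rho^n$.

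Taylor expansion gives

$$
\log\frac{\lambda_+(e^{i\theta})}{\rho}=i\beta\theta-\frac{v\theta^2}{2}+O(|\theta|^3), \tag{4.1}
$$

where

$$
\beta=\frac{\lambda_+'(1)}{\rho}=\frac{5-\sqrt5}{10},
\qquad
v=\frac{\lambda_+''(1)}{\rho}+\beta-\beta^2=\frac{3}{5\sqrt5}.
$$

Put $\psi_n(\theta)=e^{-in\beta\theta}P_n(e^{i\theta})/F_{2n+1}$. By (4.1), $\psi_n(y/\sqrt n)\to e^{-vy^2/2}$ for each real $y$. We claim that there are constants $K,\gamma>0$ such that

$$
|\psi_n(\theta)|\le Ke^{-\gamma n\theta^2}\qquad(|\theta|\le\pi). \tag{4.2}
$$

For $|\theta|\le\delta$, with $\delta$ small and fixed, this follows from $|\lambda_-|\le|\lambda_+|\le\rho e^{-v\theta^2/4}$.

For $\delta\le|\theta|\le\pi$, note that the symmetric matrix $\mathbf B$ attains its norm $\rho$ only on multiples of $\mathbf u=[1,\rho-1]^T$. The matrix $\mathbf D$ is unitary, and $\mathbf D\mathbf u$ is not a multiple of $\mathbf u$. Thus $\|(\mathbf B\mathbf D)^2\|_2=\|\mathbf B\mathbf D\mathbf B\|_2<\rho^2$, uniformly in this range by compactness. So $\psi_n$ decays geometrically there, which proves (4.2).

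With $x=(k-n\beta)/\sqrt n$, Fourier inversion now gives

$$
\frac{\sqrt n\,p_{n,k}}{F_{2n+1}}
=\frac1{2\pi}\int_{-\pi\sqrt n}^{\pi\sqrt n}\psi_n\!\left(\frac y{\sqrt n}\right)e^{-ixy}\,dy
=\frac{e^{-x^2/(2v)}}{\sqrt{2\pi v}}+o(1).
$$

The error is uniform in $k$: by (4.2) and dominated convergence, $\psi_n(y/\sqrt n)$, extended by zero, converges to $e^{-vy^2/2}$ in $L^1(\mathbb R)$. The main term is largest at $x=0$, and $x\to0$ when $k$ is the integer nearest $n\beta$. Hence $\sqrt n\,\tau_n/F_{2n+1}\to(2\pi v)^{-1/2}=C$. ∎

*Remark 4.3.* The recursion gives $P_5=16+28z+25z^2+14z^3+5z^4+z^5$, whose coefficients sum to $F_{11}=89$. So $\tau_5=28$, and the entry $27$ in [5, Table 4.1] is a misprint.

## 5. Connections with Earlier Work

The statement (1.1), the extremal matrix, and the final comparison of a maximum with a mean and a sum are all from [5]. The product $\mathbf B\mathbf D$ used in Section 4.2 appears in the precursor [4].

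The description of Hessenberg permutations by intervals, or compositions, is classical. It underlies Trudi's formula and is recalled by Goy and Shattuck [8, §3]. Cahill et al. [3] obtained odd-indexed Fibonacci numbers as Hessenberg determinants, and Benjamin and Shattuck [1] evaluated Fibonacci determinants combinatorially from the permutation expansion. Janjić [9] identified the coefficients in the Toeplitz case as numbers of weak compositions. What we add is to place the diagonal $z$'s and the subdiagonal entries in a single list. One expansion then yields the extremal matrix, the Fibonacci number, and the case of equality.

That a matrix commuting with $\mathbf A$ is determined by its value on a cyclic vector is standard. Relating $\mathbf A^*$ to $\mathbf A$ through a Krylov basis is familiar from the work of Faber and Manteuffel [7].

## 6. Concluding Remarks

The Fibonacci number in (1.1) comes from the Hessenberg shape alone. The population matters only in bounding the terms and in allowing them all to have the same sign. Theorem 4.2 shows that the maximal height is asymptotic to a constant times the geometric mean of the two bounds. The experiments in [5] also suggest a relative error of order $1/n$ in that formula; we have proved only that the relative error tends to zero.
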